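\documentclass[11pt, reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ind}[1]{\mathbf{1}_{\{ #1 \}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\up}[1]{\lceil #1 \rceil_h}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The sharp range of the GUE approximation in the Sepp\"al\"ainen--Johansson model under linear scaling}
\author{Claude}
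\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In the Sepp\"al\"ainen--Johansson model with Bernoulli$(1/2)$ weights, the passage time $F(m,n)$, viewed as a function of $(m-n)/\sqrt{2n}$, converges to the counting function of the largest eigenvalues of the GUE minors. We determine how far from $m=n$ this approximation persists. The two functions can be coupled to differ by at most one for all $m\le n+R$, with probability tending to one, if and only if $R=o(n^{11/16})$. When $R\gg n^{11/16}$, every coupling has an error much larger than $n^{1/16}$, for any deterministic affine rescaling of $m$. The exponent arises because the largest eigenvalues of the first $k$ GUE minors carry Fisher information of order $k^{2/3}$ about a scalar shift of the matrix.
\end{abstract}

\section{Introduction} \label{sec:intro}

Give the horizontal edges of $\Z^2$ independent $\mathrm{Bernoulli}(1/2)$ weights and give the vertical edges weight zero. For integers $m,n\ge0$, let $F(m,n)$ be the least total weight of an up/right path from $(0,0)$ to $(m,n)$. This is the Sepp\"al\"ainen--Johansson (SJ) model. Its limit shape, found in \cite{Sep}, is
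\begin{equation} \label{eqn:shape}
\mu(\rho)=\lim_n \frac{F(\lfloor \rho n\rfloor,n)}{n}=\frac{(\sqrt\rho-1)_+^2}{2}.
\end{equation}
For $\rho>1$ the fluctuations are given by the Tracy--Widom law \cite{Jo2} and the Airy process \cite{DNV}. At $\rho=1$ they are of order one, a regime first studied by Gravner, Tracy and Widom \cite{GTW}.

Rahman \cite{Rah} described the profile near $\rho=1$ as follows. Let $\G$ be an infinite GUE matrix, normalised so that its top-left $a\times a$ minor $\G_a$ has density proportional to $e^{-\Tr \G_a^2/2}$. Put
$$X_a=\lambda_{max}(\G_a),\qquad \mathcal F(t)=\#\{a\ge1: X_a\le t\}.$$
Then, in the sense of finite-dimensional distributions,
\begin{equation} \label{eqn:Rah}
F(n+\lfloor\sqrt{2n}\,t\rfloor,n)\longrightarrow \mathcal F(t).
\end{equation}
Ransford, Vet\H{o} and Vir\'ag \cite{RVV} obtained the scaling limit in all four coordinates of the two endpoints. It implies \eqref{eqn:Rah} through a theorem of Baryshnikov \cite{Bar}. These results concern $m-n=O(\sqrt n)$.

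Both sides of \eqref{eqn:Rah} are integers, and no normalisation is applied to their values. It is therefore natural to ask for the largest $R$ such that one GUE matrix reproduces the whole profile $(F(m,n))_{m\le n+R}$ with bounded error. The limit shape suggests two answers. We have $\mathcal F(t)\sim t^2/4$ for large $t$, which corresponds to the first term of
$$n\mu(1+R/n)=\frac{R^2}{8n}-\frac{R^3}{16n^2}+\cdots.$$
The second term is of order one at $R=n^{2/3}$. It reaches the size $(R^2/n)^{1/3}$ of the one-point fluctuations at $R=n^{5/7}$.

Both scales are familiar when expressed through the number $k\asymp R^2/n$ of minors involved. The first is $k=n^{1/3}$. There a $k\times k$ Wishart matrix with $n$ degrees of freedom becomes distinguishable from a Gaussian matrix \cite{BDER,JL}. Strong approximation by Brownian motions \cite{GW,BM} locates the first $k$ jumps of the profile to within $O(k\log n)$, and gives no bounded error in $F$ from this scale on. The second is $k=n^{3/7}$, the range of the one-point limit theorem of Bodineau and Martin \cite{BM} for thin rectangles; see also \cite{BS}.

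We show that the answer lies strictly between the two. It is $R=n^{11/16}$, or $k=n^{3/8}$.

\section{Results} \label{sec:results}

Given a coupling of the SJ model with $\G$, and numbers $R\ge0$, $\alpha\in\R$ and $\beta>0$, define
$$\Err_n(R;\alpha,\beta)=\max_{0\le m\le n+R}\left|F(m,n)-\mathcal F\left(\frac1\beta\Big(\frac{m-n}{\sqrt{2n}}-\alpha\Big)\right)\right|.$$
The error for the scaling in \eqref{eqn:Rah} is $\Err_n(R)=\Err_n(R;0,1)$. Couplings may depend on $n$, and \emph{whp} means with probability tending to one. Our first result is a lower bound.

\begin{theorem} \label{thm:lower}
Take any deterministic sequences $R_n\ge0$, $\alpha_n\in\R$, $\beta_n>0$ and any couplings. Write $\Err_n=\Err_n(R_n;\alpha_n,\beta_n)$.
\begin{itemize}
\item[(a)] If $R_n/n^{11/16}\to\infty$, then $n^{-1/16}\Err_n\to\infty$ in probability.
\item[(b)] If $\limsup_n R_n/n^{11/16}>0$, then $n^{-1/16}\Err_n$ does not tend to $0$ in probability.
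\end{itemize}
\end{theorem}

The second result is a matching construction. Let $M_a=\min\{m:F(m,n)\ge a\}$ be the location of the $a$-th jump of the profile.

\begin{theorem} \label{thm:coupling}
There are couplings under which, whp,
\begin{equation} \label{eqn:jumps}
0\le M_a-n-\sqrt{2n}\,X_a<2\quad\text{for every } a\le k_n,
\end{equation}
if and only if $k_n=o(n^{3/8})$. If $R_n=o(n^{11/16})$, there are couplings under which $\Err_n(R_n)\le1$ whp.
\end{theorem}

\begin{corollary} \label{cor:main}
There are couplings for which $\Err_n(R_n)$ is tight if and only if $R_n=o(n^{11/16})$.
\end{corollary}

So the best possible error passes from at most $1$ to more than $n^{1/16}$ as $R$ crosses $n^{11/16}$. For $R=n^{\gamma}$ with $2/3<\gamma<11/16$, the profiles can be kept within distance one although the two limit shapes differ by a power of $n$. The scale $n^{2/3}$ is the threshold for exact agreement.

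\begin{theorem} \label{thm:exact}
There are couplings under which $\Err_n(R_n)=0$ whp if and only if $R_n=o(n^{2/3})$.
\end{theorem}

The exponent $11/16$ comes from a fact about the GUE alone. Write $X=(X_1,\ldots,X_k)$, and let $X+\delta$ be this vector with $\delta$ added to every coordinate.

\begin{theorem} \label{thm:fisher}
Let $J_k=\Var\big(\E[\Tr\G_k\mid X]\big)$, which is the Fisher information of the family $(X+\delta)_{\delta\in\R}$. There are constants $c,C>0$ such that, for all $k\ge1$ and $\delta\in\R$,
$$ck^{2/3}\le J_k\le Ck^{2/3}\qquad\text{and}\qquad \tv(X,X+\delta)\le C|\delta|k^{1/3}.$$
Moreover, $\tv(X,X+\delta_k)\to1$ if $|\delta_k|k^{1/3}\to\infty$.
\end{theorem}

For comparison, the whole matrix $\G_k$ has Fisher information $k$. We will see that the rescaled jump locations lie between two copies of $X$ shifted by $O(k/\sqrt n)$. By Theorem \ref{thm:fisher}, such a shift becomes visible when $k/\sqrt n\asymp k^{-1/3}$, that is, when $k\asymp n^{3/8}$. The theorems concern affine rescalings of $m$; we make no claim about non-linear changes of variable.

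Section \ref{sec:prel} collects the tools. Theorem \ref{thm:lower} is proved in Section \ref{sec:lower} by averaging a test function over many minors. Theorem \ref{thm:fisher} is proved in Section \ref{sec:fisher}, by writing the law of $X_{a+1}$ given $X_1,\ldots,X_a$ in terms of a real-rooted polynomial whose zeros stay away from $X_a$. Section \ref{sec:coupling} carries this description to the lattice and builds the coupling. Section \ref{sec:exact} proves Theorem \ref{thm:exact}.

\section{Preliminaries} \label{sec:prel}

Put $h=(2n)^{-1/2}$ and $\Lambda=h\Z$, and let $\up{x}$ be the least point of $\Lambda$ in $[x,\infty)$. Set $T_a=h(M_a-n)$ and $T=(T_1,\ldots,T_k)$. Then
$$F(m,n)=\#\{a:T_a\le h(m-n)\}.$$
Vectors are compared coordinatewise, and ``increasing'' is meant weakly unless we say otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\varphi$ for the standard normal density and $\varphi^{(j)}$ for its derivatives; for $j<0$ these are the iterated integrals from $-\infty$. Finally,
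$$Uf(t)=\frac1h\int_{t-h}^tf,\qquad \nabla f(t)=\frac{f(t)-f(t-h)}h=Uf'(t),\qquad \Delta(y)=\prod_{i<j}(y_i-y_j).$$

A \emph{pattern} of depth $k$ is an array $(y^a_i)_{1\le i\le a\le k}$ with $y^{a+1}_{i+1}\le y^a_i<y^{a+1}_i$. Its \emph{top row} is $y^k$ and its \emph{edge} is $(y^1_1,\ldots,y^k_1)$. A \emph{lattice pattern} has entries in $\Lambda$. The volume of the set of patterns with top row $y$ is proportional to $\Delta(y)$, and so is the number of lattice patterns. Given a weight $\omega$ on $\R$ or on $\Lambda$, the \emph{$\omega$-pattern} is the random pattern, or lattice pattern, with density proportional to $\Delta(y^k)\prod_i\omega(y^k_i)$.

\begin{proposition} \label{prop:known}
(a) The eigenvalues $\lambda^a_1>\cdots>\lambda^a_a$ of $\G_a$, $a\le k$, form the $\varphi$-pattern. The density of its edge $X$ on $\{x_1\le\cdots\le x_k\}$ is
\begin{equation} \label{eqn:warren}
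p_k(x)=\det\big[\varphi^{(b-i)}(x_b)\big]_{i,b=1}^k.
\end{equation}
(b) For $k\le n$, the vector $T$ is distributed as the edge of the lattice pattern with weight
$$\omega_k(h(m-n))=\binom{m+n-k}{m-1}2^{-m}\,\ind{m\ge1}.$$
\end{proposition}

Part (a) is due to Baryshnikov \cite{Bar} and Warren \cite[Proposition 8]{War}. Part (b) is also known. The variables $M_a-a$ are jointly distributed as the last passage times across the first $a$ rows of a $k\times(n+1)$ array of independent geometric weights with $\PP(j)=2^{-j-1}$, $j\ge 0$; see \cite[Proposition 2.6]{RVV}. These are the first parts of the RSK shapes $\kappa^1\prec\cdots\prec\kappa^k$, whose joint law is proportional to $2^{-|\kappa^k|}s_{\kappa^k}(1^{n+1})$ \cite{Jo1,Bar}. Now put $y^a_i=h(\kappa^a_i+a-i+1-n)$ and use Weyl's dimension formula.

A density $f$ with respect to a product measure is $\mathrm{MTP}_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Every $\omega$-pattern has this property, and multiplication by non-negative functions of single coordinates preserves it. We use two consequences; see \cite{KR}. The first is the FKG inequality: increasing functions are positively correlated. In particular, reweighting by an increasing function raises the law stochastically, and reweighting by a decreasing function lowers it. The second is that the conditional expectation of an increasing function, given some of the coordinates, is increasing in those coordinates.

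The $\varphi$-pattern also has a log-concave density. By Pr\'ekopa's theorem, so do $X_a$ and $s_a:=X_{a+1}-X_a$. A tight family of log-concave random variables has uniform exponential tails \cite{Bor}. Since $a^{1/6}(X_a-2\sqrt a)$ converges to the Tracy--Widom law \cite{TW},
\begin{equation} \label{eqn:tails}
\E\exp\big(c\,a^{1/6}|X_a-2\sqrt a|\big)\le C.
\end{equation}
The same holds for $-\lambda^a_a$. We also need the bound
\begin{equation} \label{eqn:LR}
\PP(X_a\le2\sqrt a-ua^{-1/6})\ge e^{-Cu^3},\qquad u\ge1.
\end{equation}
For $u\le ca^{2/3}$ this is a result of Ledoux and Rider \cite[Theorem 4]{LR}. For larger $u$, shift $\G_a$ by $\theta=ua^{-1/6}$ and apply Cauchy--Schwarz. This gives $c\le\PP(X_a\le2\sqrt a)^2\le e^{a\theta^2}\PP(X_a\le2\sqrt a-\theta)$, and $a\theta^2\le Cu^3$.

\begin{lemma} \label{lem:increments}
Let $\mathcal G_a=\sigma(\lambda^b:b\ge a)$. For $v>0$,
\begin{equation} \label{eqn:inc}
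\PP\big(s_a\ge4v\|\G_{a+1}\|\ \big|\ \mathcal G_{a+1}\big)\le e^{-av}.
\end{equation}
Consequently $\E e^{c\sqrt a\,s_a}\le C$. Also, if $k\to\infty$ and $r/\log k\to\infty$, then whp $X_{a+r}-X_a\le Cr/\sqrt k$ whenever $k/2\le a\le a+r\le2k$.
\end{lemma}

\begin{proof}
Let $u$ be a unit top eigenvector of $\G_{a+1}$, let $q=|u_{a+1}|^2$, and let $u'$ be $u$ with its last coordinate set to zero. The matrix $A=X_{a+1}I-\G_{a+1}$ annihilates $u$. Hence
$$(1-q)s_a\le\langle u',Au'\rangle=qA_{a+1,a+1}\le2q\|\G_{a+1}\|.$$
As $s_a\le2\|\G_{a+1}\|$ in any case, we get $s_a\le4q\|\G_{a+1}\|$. Given $\mathcal G_{a+1}$, the law of $\G_{a+1}$ is unitarily invariant, so $\PP(q\ge v\mid\mathcal G_{a+1})=(1-v)_+^a$. This proves \eqref{eqn:inc}.

It follows from \eqref{eqn:tails} that $\E s_a\le C/\sqrt a$, and log-concavity gives the exponential moment. By \eqref{eqn:inc}, the variables $s_a/(4\|\G_{a+1}\|)$ are jointly dominated by independent exponential variables of rates $a$. The last assertion follows from Chernoff's bound, a union bound, and the fact that $\|\G_{2k}\|\le3\sqrt k$ whp.
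\end{proof}

Let $D^{\nu,\sigma}$ be the edge of the lattice pattern of depth $k$ with weight $\varphi((y-\nu)/\sigma)$.

\begin{lemma} \label{lem:lattice}
Let $k\le n^{0.38}$, $\nu\in\R$ and $\sigma\in[1/2,2]$ depend on $n$.
\begin{itemize}
\item[(a)] This pattern can be coupled with $\G$ so that, whp, its top row is $(\up{\nu+\sigma\lambda^k_i})_i$ and
$$-(k-a)h\le D_a^{\nu,\sigma}-\nu-\sigma X_a\le h\quad\text{for all } a\le k.$$
\item[(b)] Consider the signed measure on top rows given by $\Delta(y)\det[U^k\varphi^{(j-1)}(y_i)]_{i,j=1}^k$. For large $n$ it can be normalised to have mass one, and it is then within $o(1)$ in total variation of the law of the top row for $\nu=kh/2$, $\sigma=1$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with the top rows. After an affine change of variable, we may take $\nu=0$ and $\sigma=1$ and work on a translated lattice of mesh at most $2h$. For a function $f$, let $f^\sharp(y)$ be its value at the least lattice point in $[y,\infty)$. Cauchy--Schwarz on each cell gives $\|f^\sharp-f\|_2\le2h\|f'\|_2$.

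Let $H_j=(-1)^j\varphi^{(j)}/\varphi$ be the Hermite polynomials. The functions $\psi_j=H_j\sqrt{\varphi/j!}$ are orthonormal and satisfy $\|\psi_j'\|_2^2=(2j+1)/4$. For (b), let $\zeta$ be a sum of $k$ independent uniform variables on $[-h/2,h/2]$. For $j<k$, Taylor expansion gives
$$\bar\psi_j:=\frac{\E(H_j\varphi)(\cdot+\zeta)}{\sqrt{j!\,\varphi}}=\sum_{l\ge0}\frac{\E\zeta^{2l}}{(2l)!}\sqrt{\frac{(j+2l)!}{j!}}\;\psi_{j+2l}.$$
The $l$-th coefficient is at most $(kh^2/24)^l(k+2l)^l/l!\le(kh)^{2l}$. Hence, for both $f_j=\psi_j^\sharp$ and $f_j=\bar\psi_j^\sharp$,
$$\sum_{j<k}\|f_j-\psi_j\|_2^2\le C(k^2h^2+k^5h^4)\longrightarrow0.$$
The left side bounds $\sum_j\sin^2\theta_j$, where $\theta_j$ are the principal angles between the spans of $(f_j)_{j<k}$ and $(\psi_j)_{j<k}$. Let $\Psi,\Psi^\sharp,\bar\Psi^\sharp$ be the determinants $\det[\psi_j(y_i)]$, $\det[\psi^\sharp_j(y_i)]$, $\det[\bar\psi^\sharp_j(y_i)]$, normalised in $L^2(\R^k)$. With suitable signs, the inner product of $\Psi$ with either of the others is the corresponding product $\prod_j\cos\theta_j$, which tends to $1$. So $(\Psi^\sharp)^2$ and $\Psi^\sharp\bar\Psi^\sharp$ are within $o(1)$ in $L^1$ of the GUE density $\Psi^2$. They are constant on lattice cells, and proportional to the lattice measures in (a) and (b) respectively. This proves (b) and the first claim of (a).

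Now descend through the rows. In a real pattern, the row below $y$ has density proportional to $\Delta$ on the set of rows interlacing with $y$. It can be sampled as the spectrum of the corner of $V\mathrm{diag}(y)V^*$, with $V$ a Haar unitary \cite{Bar}. For fixed $V$, this spectrum is increasing in $y$ and commutes with scalar shifts. If $y$ has entries in $\Lambda$, then rounding the new row down to $\Lambda$ gives exactly the transition of a lattice pattern, because $\int_{[0,h)^a}\Delta(y'+u)\,du=h^a\Delta(y')$. Use the same unitaries for both patterns. At each step the upper bound is preserved and the lower bound loses at most $h$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}} \label{sec:lower}

We first compare $T$ with shifts of $X$. Let $I_k=[0.9k,k]\cap\Z$.

\begin{proposition} \label{prop:sandwich}
Suppose $k\to\infty$ and $k\le n^{0.38}$. The following hold for large $n$, uniformly over increasing Borel sets $E\subset\R^k$.
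\begin{itemize}
\item[(a)] $\PP(T\in E)\le\PP(X+26kh\in E)+o(1)$.
\item[(b)] $\PP(T\in E)\ge\PP(X+kh/5\in E)-o(1)$ if $E$ depends only on the coordinates in $I_k$.
\item[(c)] The likelihood ratio of $T$ with respect to $D^{-5kh/2,1}$ is increasing.
\end{itemize}
\end{proposition}

\begin{proof}
For $y=h(m-n)$ with $m\ge1$, put
$$g(y)=\frac1h\log\frac{\omega_k(y+h)}{\omega_k(y)}=\frac1h\log\frac{m+n+1-k}{2m}=\frac1h\log\frac{1+hy-(k-1)h^2}{1+2hy}.$$
The middle expression shows that $g$ is convex. For $|y|\le4\sqrt k$,
\begin{equation} \label{eqn:g}
g(y)=-y-kh+\tfrac32hy^2+o(kh),\qquad g'(y)=-1+3hy+O(kh^2).
\end{equation}
The corresponding function for the Gaussian weight is $g_{\nu,\sigma}(y)=-(y+h/2-\nu)/\sigma^2$. If $g\ge g_{\nu,\sigma}$ on the support of $\omega_k$, the ratio of the two weights is increasing on $\Lambda$. The $\omega_k$-pattern is then an increasing reweighting of the Gaussian lattice pattern.

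For (c), the convex function $g(y)+y$ has its minimum in $[-\sqrt k,\sqrt k]$ by \eqref{eqn:g}, and this minimum exceeds $-2kh$. Thus $g\ge g_{-5kh/2,1}$. The likelihood ratio of the edges is the conditional expectation, given the edge, of the likelihood ratio of the patterns. It is therefore increasing.

For (b), let $g_{\nu,\sigma}$ be the tangent to $g$ at $\sqrt k$. Then $T$ stochastically dominates $D^{\nu,\sigma}$, and \eqref{eqn:g} gives
$$\sigma=1+(\tfrac32+o(1))h\sqrt k,\qquad \nu=-(\tfrac52+o(1))kh.$$
By Lemma \ref{lem:lattice}(a) and \eqref{eqn:tails}, whp for all $a\in I_k$,
$$D^{\nu,\sigma}_a-X_a\ge\big(3\sqrt{0.9}-2.5-0.1-o(1)\big)kh\ge kh/5.$$

For (a), we first show that the top row of the $\omega_k$-pattern lies in $[-4\sqrt k,4\sqrt k]$ whp. It is a Meixner orthogonal polynomial ensemble. The Jacobi matrix $\mathsf J$ of $\omega_k$ has diagonal entries $h(3j-k+3)$ and off-diagonal entries $h\sqrt{2j(j+n-k+1)}$ \cite[Section 9.10]{KLS}. Its restriction to the indices $0\le j<2k$ has norm at most $3\sqrt k$ for large $n$. Hence
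$$\E\sum_i(y^k_i)^{2k}=\sum_{j<k}\|\mathsf J^ke_j\|^2\le k(3\sqrt k)^{2k},$$
and Markov's inequality gives the claim. By Lemma \ref{lem:lattice}(a), the same claim holds for the Gaussian lattice pattern with $\nu=25kh$ and $\sigma=1$. On this interval $g\le g_{25kh,1}$. So, after conditioning both top rows to lie in it, $T$ is stochastically dominated by $D^{25kh,1}$. Lemma \ref{lem:lattice}(a) now gives (a).
\end{proof}

Next we show that a shift of order $k^{-1/3}$ can be detected. The variables $X_a$ with $a\asymp k$ are known to decorrelate over $k^{2/3}$ levels \cite{PZ,BCEHK}. We need a summable covariance bound with no logarithmic loss. We get it from contour formulas of Br\'ezin--Hikami type \cite{BH}, derived with difference operators as in \cite{BG}.

\begin{lemma} \label{lem:traces}
Let $0<\tau\le a^{1/6}$, and put $Z_b=\Tr e^{\tau(\G_b-2\sqrt b)}$ for $b\ge a$. Then
$$\E Z_a\le Ca^{1/4}\tau^{-3/2},\qquad\text{and}\qquad |\Cov(Z_a,Z_b)|\le\frac{C(ab)^{1/4}}{\tau(\sqrt b-\sqrt a)^2}\quad\text{if }\sqrt b-\sqrt a\ge2\tau.$$
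\end{lemma}

\begin{proof}
Let $H$ be a $b\times b$ Hermitian matrix with a unitarily invariant law and all exponential moments. Put $\mathcal L(\theta)=\E e^{\sum_j\theta_jH_{jj}}$. The Harish-Chandra--Itzykson--Zuber formula gives
$$\E\big[\Tr e^{\tau H}\,e^{\sum_j\theta_jH_{jj}}\big]=\Delta(\theta)^{-1}\sum_{i=1}^b(\Delta\cdot \mathcal L)(\theta+\tau e_i).$$
The operator on the right sends a product $\prod_jf(\theta_j)$ to
$$\frac{\prod_jf(\theta_j)}{2\pi\mathbf i\,\tau}\oint dv\,\frac{f(v+\tau/2)}{f(v-\tau/2)}\prod_{j}\frac{v+\tau/2-\theta_j}{v-\tau/2-\theta_j},$$
where the contour encloses only the poles $\theta_j+\tau/2$. Apply this to $\G_b$, with $f(\theta)=e^{\theta^2/2}$. Then set $\theta_j=0$ for $j>a$, and apply it under the integral sign to $\G_a$ reweighted by $\Tr e^{\tau\G_b}$, whose law is still invariant. The second application produces the cross factor $(v-u)^2/((v-u)^2-\tau^2)$. With $\Phi_a(u)=e^{\tau(u-2\sqrt a)}\big(\frac{u+\tau/2}{u-\tau/2}\big)^a$, we obtain
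\begin{align*}
\E Z_a&=\frac1{2\pi\mathbf i\,\tau}\oint_{|u|=\sqrt a}du\,\Phi_a(u),\\
\Cov(Z_a,Z_b)&=\frac1{(2\pi\mathbf i)^2}\oint_{|u|=\sqrt a}du\oint_{|v|=\sqrt b}dv\,\frac{\Phi_a(u)\Phi_b(v)}{(v-u)^2-\tau^2}.
\end{align*}
For $u=\sqrt ae^{\mathbf i\vartheta}$ we have $\log|\Phi_a(u)|=2\tau\sqrt a(\cos\vartheta-1)+O(\tau^3/\sqrt a)$. Thus $\oint|\Phi_a(u)||du|\le Ca^{1/4}\tau^{-1/2}$, and likewise for $b$. Both bounds follow.
\end{proof}

\begin{proposition} \label{prop:test}
There is a function $\kappa:(0,\infty)\to(0,1)$, with $\kappa(\theta)\to1$ as $\theta\to\infty$, such that the following holds. For every $\theta>0$ and all large $k$, some increasing set $E$, depending only on the coordinates in $I_k$, satisfies
$$\PP(X+\theta k^{-1/3}\in E)-\PP(X\in E)\ge\kappa(\theta).$$
\end{proposition}

\begin{proof}
Let $\tau=(k/2)^{1/6}$ and $q(x)=\min(x_+,1)$. For $0\le\delta\le1/(2\tau)$, put
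$$q_a=q\big(\tau(X_a+\delta-2\sqrt a)\big),\qquad V_\delta=\sum_{a\in I_k}q_a.$$
Both $q_a$ and $e^{\tau\delta}Z_a-q_a$ are increasing functions of the $\varphi$-pattern. As in \cite{New}, the FKG inequality gives $\Cov(q_a,q_b)\le e^{2\tau\delta}\Cov(Z_a,Z_b)$. By Lemma \ref{lem:traces} and $0\le q\le1$,
$$\Cov(q_a,q_b)\le C\min\big(1,k^{4/3}(a-b)^{-2}\big).$$
Hence $\Var V_\delta\le\varsigma^2$, where $\varsigma=Ck^{5/6}$.

Now take $\delta=\theta k^{-1/3}$. The Tracy--Widom limit gives $\PP(0\le\tau(X_a-2\sqrt a)\le1/2)\ge c$ for $a\in I_k$ and large $k$. So
$$d:=\E V_\delta-\E V_0=\int_\R\big(\PP(V_\delta>v)-\PP(V_0>v)\big)\,dv\ge ck\tau\delta\ge c_1\theta\varsigma$$
for an absolute constant $c_1>0$. By Chebyshev's inequality, the part of the integral outside $[\E V_0-\varrho\varsigma,\E V_\delta+\varrho\varsigma]$ is at most $2\varsigma/\varrho$. For some $v$, the integrand is therefore at least
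$$\frac{d-2\varsigma/\varrho}{d+2\varrho\varsigma}\ge\frac{c_1\theta-2/\varrho}{c_1\theta+2\varrho}.$$
Take $\varrho=1+4/(c_1\theta)$ and call the right side $\kappa(\theta)$. The set $E$ is the one defined by $V_0>v$.
\end{proof}

We can now prove Theorem \ref{thm:lower}. We work along an arbitrary subsequence on which $R_n/n^{11/16}$ is bounded below by a positive number, and we are free to pass to further subsequences. Put
$$K=\big\lfloor\min(h^2R_n^2/25,\,n^{0.38})\big\rfloor,\qquad\theta_n=K^{4/3}h,\qquad\Gamma=|\alpha_n|+2|\beta_n-1|\sqrt K+Kh.$$
Then $\theta_n$ is bounded away from $0$, and $\theta_n\to\infty$ in case (a). We may assume that
$$\Gamma^{-1}\big(\alpha_n,\ 2(\beta_n-1)\sqrt K,\ Kh\big)\longrightarrow(A_0,A_1,A_2),\qquad |A_0|+|A_1|+A_2=1.$$
There are $\epsilon\in(0,1]$ and $\gamma>0$ such that one of the inequalities
\begin{equation} \label{eqn:cases}
A_0+A_1\sqrt u\le\epsilon A_2/5-3\gamma,\qquad A_0+A_1\sqrt u\ge26\epsilon A_2+3\gamma
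\end{equation}
holds for all $u\in[\epsilon/2,\epsilon]$. Indeed, any small $\epsilon$ works if $(A_0,A_1)\ne(0,0)$, and otherwise the first inequality holds with $\epsilon=1$.

Let $k=\lfloor\epsilon K\rfloor$ and $r=\lfloor c_0K^{3/2}h\rfloor$, where $c_0>0$ is small in terms of $\epsilon$ and $\gamma$. Note that $r=o(k)$ and $r\sim c_0\theta_n^{9/8}(2n)^{1/16}$. The function $t\mapsto\mathcal F((t-\alpha_n)/\beta_n)$ jumps at the points $Y_a=\alpha_n+\beta_nX_a$, and
$$Y_{a\pm r}-X_a=\alpha_n+(\beta_n-1)X_{a\pm r}+(X_{a\pm r}-X_a).$$
By \eqref{eqn:tails} and Lemma \ref{lem:increments}, whp for all $a\in I_k$,
\begin{equation} \label{eqn:Y}
\big|Y_{a\pm r}-X_a-\Gamma(A_0+A_1\sqrt{a/K})\big|\le o(\Gamma)+Cr/\sqrt k\le\gamma\Gamma.
\end{equation}
By Proposition \ref{prop:sandwich}(a), whp $T_k\le3\sqrt k\le hR_n$. If also $\Err_n\le r$, then comparing the two counting functions at $m=M_a$ and $m=M_a-1$ gives
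$$Y_{a-r}\le T_a\le Y_{a+r}+h,\qquad a\in I_k.$$

Fix a positive $\theta<\frac13\gamma\epsilon^{1/3}\liminf\theta_n$. Then $\theta k^{-1/3}\le\gamma\Gamma/2$ for large $n$. Also $h=o(\Gamma)$ and $\epsilon A_2\Gamma=kh+o(\Gamma)$. By \eqref{eqn:Y}, on the event $\{\Err_n\le r\}$ and outside an event of probability $o(1)$, we have
$$T_a\le X_a+kh/5-\theta k^{-1/3}\ \ \text{for all }a\in I_k,\qquad\text{or}\qquad T_a\ge X_a+26kh+\theta k^{-1/3}\ \ \text{for all }a\in I_k,$$
according to which inequality in \eqref{eqn:cases} holds. In the first case, Proposition \ref{prop:sandwich}(b) shows that every increasing $E$ depending only on $I_k$ satisfies
$$\PP(X+kh/5\in E)\le\PP(X+kh/5-\theta k^{-1/3}\in E)+\PP(\Err_n>r)+o(1).$$
In the second case, Proposition \ref{prop:sandwich}(a) gives
$$\PP(X+26kh+\theta k^{-1/3}\in E)\le\PP(X+26kh\in E)+\PP(\Err_n>r)+o(1).$$
Taking for $E$ a translate of the set in Proposition \ref{prop:test}, we get $\liminf\PP(\Err_n>r)\ge\kappa(\theta)$ in both cases. This proves (b). In case (a), $\theta$ can be arbitrarily large and $r/n^{1/16}\to\infty$. So every subsequence has a further subsequence along which $n^{-1/16}\Err_n\to\infty$ in probability, which proves (a). \qed

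\section{Proof of Theorem \ref{thm:fisher}} \label{sec:fisher}

For an increasing vector $x\in\R^a$, define
$$P_x(z)=\E\big[\det(z-\G_a)\ \big|\ X_1\le x_1,\ldots,X_a\le x_a\big],\qquad u_x=P_x\varphi,\qquad\eta_x=P_x'/P_x.$$
Deleting the edge $(x,z)$ from a pattern of depth $a+1$ leaves a pattern of depth $a$, whose only additional constraint is that its edge be at most $x$. Integrating over it gives
\begin{equation} \label{eqn:onestep}
p_{a+1}(x,z)=N(x)\,u_x(z),\qquad N(x)>0,
\end{equation}
for $z\ge x_a$. If $p_{a+1}$ is read as the determinant \eqref{eqn:warren}, then both sides are analytic in $z$, so \eqref{eqn:onestep} holds for all real $z$. In particular, given $(X_1,\ldots,X_a)=x$, the density of $X_{a+1}$ is proportional to $u_x$ on $(x_a,\infty)$.

For a sufficiently large absolute constant $C_0\ge1$, put
$$S_a(t)=C_0\,a^{1/3}\big(1+a^{1/6}(2\sqrt a-t)_+\big)^8.$$
By \eqref{eqn:tails}, each moment of $a^{-1/3}S_a(X_a-\delta)$ is bounded uniformly in $a$ and in $0\le\delta\le a^{-1/6}$. The next lemma is the main estimate. Its bound depends on $x$ only through $x_a$.

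\begin{lemma} \label{lem:poly}
Let $x,x'\in\R^a$ be increasing.
\begin{itemize}
\item[(a)] If $\delta\ge0$ and $x'\le x+\delta$, then $\eta_{x'}(z+\delta)\le\eta_x(z)$ for all $z>x_a$.
\item[(b)] The zeros $z_1,\ldots,z_a$ of $P_x$ are real and smaller than $x_a$. For $z\ge x_a$,
$$-\eta_x'(z)=\sum_i(z-z_i)^{-2}\le S_a(x_a).$$
\end{itemize}
\end{lemma}

\begin{proof}
Fix $z>x_a$ and put $g_i=z-\lambda^a_i$. Let $\E_{x,z}$ refer to the $\varphi$-pattern of depth $a$ reweighted by $\ind{X\le x}\prod_ig_i$. This law is $\mathrm{MTP}_2$, and
$$\eta_x(z)=\E_{x,z}\sum_ig_i^{-1},\qquad\frac{P_x''(z)}{P_x(z)}=\E_{x,z}\sum_{i\ne j}g_i^{-1}g_j^{-1}.$$
The law with parameters $(x',z+\delta)$, shifted down by $\delta$, is the law with parameters $(x,z)$ reweighted by the decreasing function $e^{-\delta\sum_i\lambda^a_i}\ind{X\le x'-\delta}$. Since $\sum_ig_i^{-1}$ is increasing, (a) follows.

For (b), suppose first that $x$ is strictly increasing, and let $u=p_{a+1}(x,\cdot)$. The iterated integral $u^{(b-a-1)}$ vanishes at $-\infty$. It also vanishes at $x_b$, where two columns of the determinant agree. By Rolle's theorem and induction on $b$, it has at least $b$ zeros in $(-\infty,x_b]$ for each $b\le a$. One more application of Rolle's theorem gives $a$ zeros of $u$ below $x_a$. By continuity, the zeros of $P_x$ are real and at most $x_a$ for every increasing $x$. It remains to bound $-\eta'_x(z)$ for $z>x_a$, since this bound also excludes a zero at $x_a$.

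By the FKG inequality,
$$-\eta_x'(z)=\eta_x(z)^2-\frac{P_x''(z)}{P_x(z)}\le\sum_i\big(\E_{x,z}\,g_i^{-1}\big)^2.$$
The reweighted density divided by $g_i$ is still log-concave. So $g_i$ has a density $tf(t)$ with $f$ log-concave on $[0,\infty)$. Such a function satisfies $\int f\cdot\int t^2f\le2(\int tf)^2$ \cite{KPB}, which says that $\E_{x,z}\,g_i^{-1}\le2/\E_{x,z}\,g_i$. Moreover, our law is a decreasing reweighting of the $\varphi$-pattern conditioned on $X_a\le x_a$. Therefore
\begin{equation} \label{eqn:mi}
-\eta_x'(z)\le4\sum_im_i^{-2},\qquad m_i=\E[x_a-\lambda^a_i\mid X_a\le x_a].
\end{equation}
Clearly $m_i\ge m_1$, and $m_i\ge x_a-\E\lambda^a_i$ by the FKG inequality.

Put $\ell=a^{-1/6}$ and $w=1+(2\sqrt a-x_a)_+/\ell$. The distribution function $Q$ of $X_a$ is log-concave. By \eqref{eqn:LR}, for $0\le v\le\ell$,
$$\frac{Q(x_a-v)}{Q(x_a)}\ge Q(x_a-\ell)^{v/\ell}\ge e^{-Cw^3v/\ell}.$$
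Integrating over $v$ gives $m_1\ge c\ell w^{-3}$.

Next, Jensen's inequality and Lemma \ref{lem:traces} give
$$i\,e^{\tau(\E\lambda^a_i-2\sqrt a)}\le\E Z_a\le C_1a^{1/4}\tau^{-3/2}$$
for an absolute constant $C_1$. For $i\ge eC_1$, take $\tau=a^{1/6}(eC_1/i)^{2/3}$ to get $\E\lambda^a_i\le2\sqrt a-ci^{2/3}\ell$. So $m_i\ge ci^{2/3}\ell$ for $i\ge Cw^{3/2}$. The sum in \eqref{eqn:mi} is thus at most
$$C\ell^{-2}\Big(w^{3/2}w^6+\sum_ii^{-4/3}\Big)\le Ca^{1/3}w^8.\qedhere$$
\end{proof}

The matrix $\G_k+\theta I$ has density $e^{\theta\Tr\G_k-k\theta^2/2}$ with respect to $\G_k$. Hence
$$\partial_\theta\log p_k(x+\theta)\big|_{\theta=0}=-\E[\Tr\G_k\mid X=x],$$
so $J_k$ is the Fisher information. Factor $p_k$ into conditional densities by \eqref{eqn:onestep}. The left side becomes $-x_1+\sum_{a<k}\sigma_a(x_1,\ldots,x_{a+1})$, where for $x\in\R^a$,
$$\sigma_a(x,z)=\partial_\theta\log\frac{u_{x+\theta}(z+\theta)}{\int_{x_a}^\infty u_{x+\theta}(y+\theta)\,dy}\bigg|_{\theta=0}.$$
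Differentiating under the integral shows that $\sigma_a$ has mean zero given $X_1,\ldots,X_a$. The terms are therefore orthogonal, and $J_k=1+\sum_{a<k}\E\sigma_a^2$.

For $\theta>0$ and $z>x_a$, Lemma \ref{lem:poly} gives
$$\eta_x(z)-\theta S_a(x_a)\le\eta_x(z+\theta)\le\eta_{x+\theta}(z+\theta)\le\eta_x(z).$$
As $(\log u_x)'(z)=\eta_x(z)-z$, it follows that $|\partial_z\sigma_a|\le1+S_a(x_a)$. Bound the conditional variance of $\sigma_a$ by its mean squared deviation from $\sigma_a(x,x_a)$. By Cauchy--Schwarz and Lemma \ref{lem:increments},
$$\E\sigma_a^2\le\E\big[(1+S_a(X_a))^2s_a^2\big]\le Ca^{2/3}\cdot a^{-1}.$$
Summing gives $J_k\le Ck^{2/3}$. Integrating the derivative of $p_k(x+\theta)$ in $\theta$ gives
$$\tv(X,X+\delta)\le\tfrac12|\delta|\sqrt{J_k}\le C|\delta|k^{1/3}.$$
Proposition \ref{prop:test} with $\theta=1$ now shows that $J_k\ge4\kappa(1)^2k^{2/3}$ for large $k$, and $J_k\ge1$ for every $k$. The last assertion of the theorem follows from Proposition \ref{prop:test} with $\theta$ large, because the set $E$ there is increasing. \qed

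\section{Proof of Theorem \ref{thm:coupling}} \label{sec:coupling}

Rounding each $X_a$ up to $\Lambda$ will not do, because it can produce equal coordinates, whereas $T$ is strictly increasing. We use the following map instead.

Fix $L\ge4$. For strictly increasing $x\in\R^k$, define $t=\Pi(x)\in\Lambda^k$ recursively, starting from $t_1=\up{x_1}$. Given $d_a=t_a-x_a\ge0$, put $t_{a+1}=\up{\chi_a(x_{a+1})}$, where
$$\chi_a(z)=\begin{cases}z+d_a\big(1-\frac{z-x_a}{Lh}\big)_+,&d_a\le2h,\\ z+d_a,&d_a>2h.\end{cases}$$
The map $\chi_a$ is an increasing bijection from $(x_a,\infty)$ to $(t_a,\infty)$, so $t$ is strictly increasing. Also, $\Pi$ commutes with shifts by elements of $\Lambda$.

Call an increment \emph{short} if it is less than $Lh$. We always have $d_{a+1}<d_a+h$. If $d_a\le2h$ and $x_{a+1}-x_a$ is not short, then $t_{a+1}=\up{x_{a+1}}$. So if $x$ has no two consecutive short increments, induction gives
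\begin{equation} \label{eqn:round}
0\le t_a-x_a<2h\quad(a\le k),\qquad t_a\le\up{x_{a+1}}\quad(a<k).
\end{equation}
If $x$ has no short increment, then $t_a=\up{x_a}$ for all $a$.

The polynomial $P_x$ is positive and increasing on $(x_a,\infty)$. The conditional density of $X_{a+1}$ at $z$ is therefore at most $\varphi(z)/\int_z^\infty\varphi\le1+z_+$. If $Lh\le1$, then
\begin{equation} \label{eqn:short}
\PP(s_a<Lh\mid X_1,\ldots,X_a)\le5Lh\sqrt k\qquad\text{on }\{X_a\le3\sqrt k\}.
\end{equation}
Hence, if $k\to\infty$ and $Lkh\to0$, whp $X$ has no two consecutive short increments.

\begin{proposition} \label{prop:tv}
Suppose that $k\to\infty$, $k=o(n^{3/8})$, $L\ge4$, $Lkh\to0$ and $k^{3/2}h/L\to0$. Then $\tv(T,\Pi(X))\to0$.
\end{proposition}

The proof passes through a lattice version of \eqref{eqn:warren}. Let $f=(\varphi^{(-1)},\ldots,\varphi^{(-k)})$, regarded as a column vector. For strictly increasing $t\in\Lambda^k$, put
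$$\hat p_k(t)=h^k\det\big[\nabla f(t_1),\nabla^2f(t_2),\ldots,\nabla^kf(t_k)\big].$$
The next lemma writes such determinants as averages of their continuous counterparts over \emph{increasing} arguments. It combines dyadic subdivision of splines \cite{LaR} with the boundary relation behind Sch\"utz's determinant \cite{Sch}.

\begin{lemma} \label{lem:mixture}
For every strictly increasing $t\in\Lambda^a$ there is a random increasing vector $\xi\in\R^a$, with $t_b-bh\le\xi_b\le t_b$, such that every smooth vector-valued function $f$ satisfies
$$\bigwedge_{b=1}^a\nabla^bf(t_b)=\E\bigwedge_{b=1}^af^{(b)}(\xi_b).$$
\end{lemma}

\begin{proof}
Let $\partial_\epsilon f(y)=(f(y+\epsilon)-f(y))/\epsilon$ and $Af(y)=(f(y)+f(y+\epsilon))/2$, so that $\partial_{2\epsilon}=A\partial_\epsilon$. For $0\le j\le a$ put
$$\Omega^j_\epsilon(y)=\bigwedge_{b=1}^aA^{\min(b,j)}\partial_\epsilon^bf(y_b).$$
Then $\Omega^a_\epsilon=\Omega^0_{2\epsilon}$. The left side in the lemma is $\Omega^0_h(y)$ for the increasing vector $y_b=t_b-bh$.

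Let $y\in(\epsilon\Z)^a$ be increasing and let $j\ge1$. By multilinearity, $\Omega^j_\epsilon(y)=\E\,\Omega^{j-1}_\epsilon(y')$, where each coordinate $b\ge j$ independently moves up by $\epsilon$ with probability $1/2$. Since $\partial_\epsilon^bf(\cdot+\epsilon)=\partial_\epsilon^bf+\epsilon\partial_\epsilon^{b+1}f$, the value of $\Omega^{j-1}_\epsilon(y')$ does not change when a coordinate $y'_b=y'_{b+1}+\epsilon$ with $b\ge j$ is lowered to $y'_{b+1}$. Going through $b=a-1,\ldots,j$, we may thus cancel every move that breaks the order. So $y'$ can be taken increasing.

Doing this for $j=a,\ldots,1$ gives $\Omega^0_{2\epsilon}(y)=\E\,\Omega^0_\epsilon(y'')$, with $y''\in(\epsilon\Z)^a$ increasing and $0\le y''_b-y_b\le b\epsilon$. Repeat for $\epsilon=h/2,h/4,\ldots$. The random vectors increase to a limit $\xi$ with the stated bounds, and $\Omega^0_\epsilon(y)\to\bigwedge_bf^{(b)}(y_b)$ locally uniformly.
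\end{proof}

\begin{lemma} \label{lem:phat}
The functions $\hat p_k$ are positive, and they are the finite-dimensional laws of a random sequence $\hat T_1<\hat T_2<\cdots$. If $k\le n^{0.38}$, then $\hat T=(\hat T_1,\ldots,\hat T_k)$ satisfies $\tv(\hat T,D^{kh/2,1})\to0$.
\end{lemma}

\begin{proof}
Positivity follows from Lemma \ref{lem:mixture} and \eqref{eqn:onestep}. The function $\hat p_1$ is the law of $\up{X_1}$. For $k\ge2$,
$$h\sum_{t_k>t_{k-1}}\nabla^kf(t_k)=(0,\ldots,0,1)-\nabla^{k-1}f(t_{k-1}),$$
so summing $\hat p_k$ over its last variable gives $\hat p_{k-1}$.

Give a lattice pattern the signed weight $\det[\nabla^kf(y^k_1),\ldots,\nabla^kf(y^k_k)]$, and sum over the entries off the edge, as in \cite{Sas,War}. For $j\ge2$ the entry $y^k_j$ ranges over $(y^{k-1}_j,y^{k-1}_{j-1}]$, where $y^{k-1}_k=-\infty$. These sums telescope. After column operations, they replace the last $k-1$ columns by $h^{-1}\nabla^{k-1}f(y^{k-1}_j)$, $1\le j<k$. Repeating this shows that the edge marginal is a non-zero multiple of $\hat p_k$.

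The top row marginal is proportional to the measure in Lemma \ref{lem:lattice}(b), because $\nabla^k\varphi^{(-i)}=U^k\varphi^{(k-i)}$. Here, and in the Gaussian lattice pattern, the edge is obtained from the top row by the same Markov kernel. The claim follows from Lemma \ref{lem:lattice}(b).
\end{proof}

\begin{lemma} \label{lem:hellinger}
Under the hypotheses of Proposition \ref{prop:tv}, $\tv(\hat T,\Pi(X))\to0$.
\end{lemma}

\begin{proof}
Let $1\le a<k$, let $x\in\R^a$ be strictly increasing, and put $t=\Pi(x)$. Apply Lemma \ref{lem:mixture} to the first $a$ columns of $\hat p_{a+1}(t,z)$, and write the last column as $U^{a+1}f^{(a+1)}(z)$. By \eqref{eqn:onestep},
$$\hat p_{a+1}(t,z)=h^{a+1}\hat u(z),\qquad\text{where}\quad\hat u(z)=\E\big[N(\xi)\,u_\xi(z-\zeta)\big].$$
Here $\zeta$ is an independent sum of $a+1$ uniform variables on $[0,h]$. The formula defines $\hat u$ for all real $z$.

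Define a random vector $X'$ as follows. Its first coordinate is standard normal. Given that its first $a$ coordinates are $x$, the next has density proportional to $\hat u(\up{\chi_a(z)})\chi_a'(z)$ on $(x_a,\infty)$. Then $\Pi(X')$ has the law of $\hat T$. It suffices to prove that $\tv(X,X')\to0$, which we do by comparing the transitions of $X$ and $X'$.

Put $\delta=2kh$ and $S=S_a(x_a-\delta)$. Let $B_a$ be the set of $x$ such that $d_b\le2h$ for all $b\le a$ and $a^{1/6}|x_a-2\sqrt a|\le\log^2k$. By \eqref{eqn:tails} and \eqref{eqn:round}, whp $(X_1,\ldots,X_a)\in B_a$ for all $a<k$. On $B_a$ we have $\max_b|\xi_b-x_b|\le\delta$, $0\le\zeta\le\delta$ and $S\le Ca^{1/3}\log^{16}k$. So, uniformly on $B_a$ and in $a<k$,
\begin{equation} \label{eqn:small}
\delta^2S\to0,\qquad h\sqrt{kS}\to0,\qquad\delta S/\sqrt a\to0.
\end{equation}

Let $x\in B_a$ and let $n$ be large. By Lemma \ref{lem:poly}(b), the zeros of $P_\xi$ lie at least $S^{-1/2}\ge4\delta$ below $\xi_a$. Hence $u_\xi>0$ and $|\eta_\xi'|\le4S$ on $[x_a-\delta,\infty)$. Lemma \ref{lem:poly}(a) gives
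$$\eta_x(z+2\delta)\le\eta_\xi(z+\delta)\le\eta_x(z),\qquad z>x_a.$$
Together these imply $|\eta_\xi(z-\zeta)-\eta_x(z)|\le10\delta S$. The logarithmic derivative of a mixture of positive functions is a weighted average of their logarithmic derivatives. Therefore
$$\big|(\log\hat u)'(z)-(\log u_x)'(z)\big|\le11\delta S,\qquad z>x_a.$$
Also, $|(\log u_x)'(z)|\le|z|+\sqrt{aS}$ by Lemma \ref{lem:poly}(b) and Cauchy--Schwarz.

The ratio of the two transition densities is proportional to $e^{W}$, where
$$W(z)=\log\frac{\hat u(\up{\chi_a(z)})\,\chi_a'(z)}{u_x(z)}-\log\frac{\hat u(x_a)}{u_x(x_a)}.$$
Write $s=z-x_a$. As $0\le\up{\chi_a(z)}-z\le3h$, the preceding bounds give
\begin{equation} \label{eqn:W}
|W|\le C\big(\delta Ss+h\sqrt{kS}+L^{-1}\ind{s<Lh}\big).
\end{equation}

Let $1-\varepsilon_a$ be the Hellinger affinity of the two transitions, that is, the integral of the geometric mean of their densities. Let $\E_x$ and $\Var_x$ refer to the transition of $X$. Then $1-\varepsilon_a=\E_xe^{W/2}/(\E_xe^W)^{1/2}$, so $\varepsilon_a\le\Var_x(e^{W/2})/\E_xe^W$. If $\E_x(e^{W/2}-1)^2\le1/4$, the denominator is at least $1/4$. Since $\varepsilon_a\le1$, in every case
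$$\varepsilon_a\le4\,\E_x(e^{W/2}-1)^2\le\E_x\big[W^2e^{|W|}\big].$$
By \eqref{eqn:small} and \eqref{eqn:W}, $e^{|W|}\le Ce^{o(1)\sqrt a\,s}$, and this is bounded when $s<Lh$. Now average over $x=(X_1,\ldots,X_a)$. For the first two terms of \eqref{eqn:W}, use H\"older's inequality, Lemma \ref{lem:increments} and the moment bounds on $S$. For the third, use \eqref{eqn:short}. We get
\begin{align*}
\sum_{a<k}\E[\varepsilon_a\mathbf 1_{B_a}]&\le C\sum_{a<k}\big(\delta^2a^{-1/3}+h^2k^{4/3}+h\sqrt k/L\big)\\
&\le C\big(k^{8/3}h^2+k^{3/2}h/L\big)\longrightarrow0.
\end{align*}
Thus $\sum_{a<k}\varepsilon_a\to0$ in probability under the law of $X$.

We finish with the standard Hellinger process argument \cite[Chapter V]{JS}. Let $Y_a$ be the square root of the likelihood ratio of the first $a$ coordinates of $X'$ with respect to those of $X$. Then $Y_1=1$ and $\E[Y_{a+1}\mid X_1,\ldots,X_a]=(1-\varepsilon_a)Y_a$. Since $Y_a^2$ is a martingale of mean one, $\E\max_aY_a\le2$. Fix $\epsilon>0$. Let $\varsigma$ be the first $a<k$ with $\varepsilon_1+\cdots+\varepsilon_a>\epsilon$, or $k$ if there is none. Then
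$$\E(Y_\varsigma-1)^2=2(1-\E Y_\varsigma)=2\,\E\sum_{a<\varsigma}\varepsilon_aY_a\le4\epsilon.$$
Whp $\varsigma=k$, and $\epsilon$ is arbitrary. So $Y_k\to1$ in probability, and $\tv(X,X')=\E(1-Y_k^2)_+\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
Let $D=D^{-5kh/2,1}$. By Proposition \ref{prop:sandwich}(c), there is an increasing set $E$ with $\tv(T,D)=\PP(T\in E)-\PP(D\in E)$. Proposition \ref{prop:sandwich}(a), Lemma \ref{lem:lattice}(a) and Theorem \ref{thm:fisher} give
$$\tv(T,D)\le\PP(X+26kh\in E)-\PP(X-4kh\in E)+o(1)\le Ck^{4/3}h+o(1)\longrightarrow0.$$
Since $3kh\in\Lambda$, the vector $D$ has the law of $D^{kh/2,1}-3kh$. By Lemmas \ref{lem:phat} and \ref{lem:hellinger}, this is within $o(1)$ in total variation of $\Pi(X)-3kh=\Pi(X-3kh)$. By Theorem \ref{thm:fisher} again, the last vector is within $o(1)$ of $\Pi(X)$.
\end{proof}

We now deduce Theorem \ref{thm:coupling}. Let $k=o(n^{3/8})$; by enlarging $k$ we may assume $k\to\infty$. The choice $L=n^{1/12}$ satisfies the hypotheses of Proposition \ref{prop:tv} for large $n$. So there is a coupling with $T=\Pi(X)$ whp, and it extends to the full models by sampling them conditionally on $T$ and $X$. Then \eqref{eqn:round} gives \eqref{eqn:jumps}.

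If $R_n=o(n^{11/16})$, apply this with
\begin{equation} \label{eqn:k}
k=\big\lceil\max(h^2R_n^2,\,n^{1/4})\big\rceil.
\end{equation}
Whp $T_k\ge X_k>hR_n$, so only indices $a<k$ contribute to either counting function on the window. For these, $X_a\le T_a\le\up{X_{a+1}}$ by \eqref{eqn:round}. Hence
$$0\le\mathcal F(h(m-n))-F(m,n)\le1\qquad\text{for all } 0\le m\le n+R_n.$$

Conversely, suppose that \eqref{eqn:jumps} holds whp and that $k_n\ge\epsilon n^{3/8}$ along a subsequence. Take $k=\lfloor\epsilon n^{3/8}\rfloor$. By Proposition \ref{prop:sandwich}(b), every increasing $E$ depending only on $I_k$ satisfies $\PP(X+kh/5\in E)\le\PP(X+2h\in E)+o(1)$. This contradicts Proposition \ref{prop:test}, because $(kh/5-2h)k^{1/3}$ has a positive limit. \qed

Corollary \ref{cor:main} follows from Theorem \ref{thm:coupling} and Theorem \ref{thm:lower}(b).

\section{Proof of Theorem \ref{thm:exact}} \label{sec:exact}

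If $R_n=o(n^{2/3})$, then $k$ from \eqref{eqn:k} satisfies $k^{3/2}h\to0$. Proposition \ref{prop:tv} applies with $L=4$, and by \eqref{eqn:short} whp $X$ has no short increment. So there is a coupling under which, whp, $T_a=\up{X_a}$ for all $a\le k$ and $X_k>hR_n$. On this event $\Err_n(R_n)=0$.

Now suppose that $R_n\ge\epsilon n^{2/3}$ along a subsequence. Take $k=\lfloor\epsilon^2n^{1/3}/32\rfloor$, so that $4\sqrt k\le hR_n$. For $a\in[k/2,k)$, say that there is a \emph{tie} at $a$ if $\up{X_a}=\up{X_{a+1}}$. Whp all these points lie in $(0,hR_n]$. A tie then makes $m\mapsto\mathcal F(h(m-n))$ jump by at least two inside the window. As $F(m,n)-F(m-1,n)\le1$, it forces $\Err_n(R_n)\ge1$ in every coupling. So it suffices to show that the event $\mathcal N$ that there is no tie has probability bounded away from one.

Put $v_a=X_{a+1}-\up{X_{a+1}}+h\in(0,h]$. There is a tie at $a$ exactly when $s_a<v_a$. By \eqref{eqn:inc},
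$$\pi_a:=\PP(\text{tie at }a\mid\mathcal G_{a+1})\ge1-\exp\Big(-\frac{av_a}{4\|\G_{a+1}\|}\Big).$$
By Theorem \ref{thm:fisher}, a shift by at most $h$ changes the law of $X_{a+1}$ by $o(1)$ in total variation. Hence $\PP(v_a\le h/10)=1/10+o(1)$, uniformly in $a$. For large $n$, each $\pi_a$ is therefore at least $ch\sqrt k$ with probability at least $0.8$. By Markov's inequality, with probability at least $0.6$ this holds for at least half of the indices. In that case $\sum_a\pi_a\ge\gamma$, where $\gamma=c\epsilon^3$.

Decompose according to the largest index at which there is a tie. Ties at indices above $a$ are $\mathcal G_{a+1}$-measurable, so
$$1-\PP(\mathcal N)=\sum_a\E\big[\pi_a\ind{\text{no tie above }a}\big]\ge\E\Big[\mathbf 1_{\mathcal N}\sum_a\pi_a\Big]\ge\gamma\,(\PP(\mathcal N)-0.4).$$
Thus $\PP(\mathcal N)\le(1+0.4\gamma)/(1+\gamma)<1$. \qed

\end{document}
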